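\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Expect}{\mathsf{E}}
\newcommand{\ADD}{\mathsf{ADD}}
\newcommand{\PFA}{\mathsf{PFA}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Robust Quickest Change Detection in Statistically Periodic Processes: A Short Proof of Exact Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the robust optimality theorem of Oleyaeimotlagh, Banerjee, Taha, and John. The theorem states that, for statistically periodic observations, the periodic-threshold Shiryaev rule designed for the least favorable post-change law exactly minimizes the worst-case Bayesian delay under a false alarm constraint. The proof rests on the monotonicity of the update of the posterior odds. Under the no-change measure, this monotonicity and a contraction produce the optimal thresholds. Under a coupling, it orders the alarm times path by path. The control theory of periodic Markov decision processes and the multivariate comparison lemma used in earlier proofs are not needed, and the likelihood ratios need not be continuous.
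\end{abstract}

\section{Introduction}

Quickest change detection is the problem of raising an alarm soon after the law of an observed sequence changes, while rarely raising one before. When the data are i.i.d.\ on each side of a geometrically distributed change point, the best rule compares the posterior probability of a change with a constant \cite{shiryaev}. Data such as traffic counts and electrocardiograms depart from this model in two ways. Their statistics vary periodically, and their law after an anomaly is seldom known.

In \cite{bgw}, independent and periodically identically distributed (i.p.i.d.) processes are used to model such data, and a rule with periodic thresholds is found to be optimal when the post-change law is known. In \cite{uvm}, unknown laws are treated in the i.i.d.\ setting by designing the rule for a least favorable law. In \cite{obtj}, the two are combined. The main result there on robust detection, Theorem~2.7, states that the periodic-threshold rule designed for the least favorable i.p.i.d.\ law is exactly minimax. That theorem is the subject of this paper. The separate asymptotic results of \cite{obtj} on classification and multislot detection are not considered.

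The proof in \cite{obtj} has two substantial parts. The first, optimality for a known law, is imported from \cite{bgw}. There it is derived from a control theory for periodic Markov decision processes that covers undiscounted costs. The second part compares delays under different laws. It conditions on the change point and the past, expresses each tail event of the delay through a continuous maximum functional, and applies the multivariate comparison result \cite[Lemma~III.1]{uvm}. The extension to non-stationary processes in \cite{hou} follows the same steps. The recent work \cite{lubenia}, on Lorden's criterion, also assumes continuity and relies on the argument of \cite{uvm}.

In this paper, both parts are replaced by direct arguments:
\begin{enumerate}
\item \textit{Known post-change law}: In Section~\ref{sec:known}, we write the risk under the no-change measure. The geometric prior becomes a discount factor and the cost of stopping becomes a constant. Periodic thresholds then come from a contraction on monotone functions, and their optimality from a telescoping sum. No concavity or optional stopping argument is required.
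\item \textit{Unknown post-change law}: In Section~\ref{sec:robust}, we generate the likelihood ratios for all post-change laws from the same uniform random variables. The alarm is then latest under the least favorable law on every sample path, so a single expectation compares the delays.
\end{enumerate}
Beyond basic probability, the only result used without proof is Banach's fixed point theorem: a contraction of a nonempty complete metric space has a unique fixed point.

The individual devices are not new. The saddle-point plan is that of \cite{uvm,obtj}, and the Lagrange multiplier step is standard. Reduction to a discounted problem for the odds is used for Poisson disorder problems in \cite{bdk05,bdk06}. The contraction argument for discounted costs is as in \cite{blackwell}, and the quantile coupling is classical \cite{lindvall}. The contribution here is to show that together they give the whole theorem in about a page.

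\section{Robust Quickest Change Detection}

\subsection{Model and Problem Formulation}

\begin{definition}[\cite{bgw}]
A process $\{X_n\}_{n\ge1}$ is i.p.i.d.\ with law $(f_1,\dots,f_T)$ if its terms are independent and $X_n$ has density $f_n$, where $f_{n+T}=f_n$ for all $n$.
\end{definition}

The pre-change law $(f_1,\dots,f_T)$ is known. The post-change law $G=(g_1,\dots,g_T)$ is known only to lie in
$$
\mathcal G=\mathcal P_1\times\dots\times\mathcal P_T,
$$
where each $\mathcal P_i$ is a family of densities. Both $g_n$ and $\mathcal P_n$ are extended periodically in $n$. As in \cite{obtj}, all densities are mutually absolutely continuous, so their ratios may be taken to have values in $(0,\infty)$.

Under $\Prob_k^G$, the observations are independent, and $X_n$ has density $f_n$ for $n<k$ and $g_n$ for $n\ge k$. Under $\Prob_\infty$, no change occurs. The change point $\nu$ has the geometric prior
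$$
\pi_k=\rho\,q^{k-1},\quad k\ge1,\qquad q=1-\rho\in(0,1),
$$
and $\Prob^{\pi,G}$ denotes the joint law of $\nu$ and the observations.

Let $\mathcal F_n=\sigma(X_1,\dots,X_n)$. For a stopping time $\tau$ with values in $\{1,2,\dots,\infty\}$, the average detection delay and the probability of false alarm are
$$
\ADD^G(\tau)=\Expect^{\pi,G}\big[(\tau-\nu)^+\big],
\qquad
\PFA(\tau)=\Prob^{\pi,G}(\tau<\nu).
$$
The latter involves only pre-change observations and does not depend on $G$. The robust problem is
\begin{equation}\label{eq:robust}
\inf_{\tau\in\mathbf C_\alpha}\ \sup_{G\in\mathcal G}\ \ADD^G(\tau),
\qquad
\mathbf C_\alpha=\{\tau:\PFA(\tau)\le\alpha\}.
\end{equation}

\subsection{Exactly Optimal Solution for Known Post-Change Law}
\label{sec:known}

In this section $G$ is fixed. Let $L_n=g_n(X_n)/f_n(X_n)$, and define
\begin{equation}\label{eq:odds}
R_0=0,\qquad R_n=\phi(R_{n-1},L_n),\qquad \phi(r,\ell)=\frac{(r+\rho)\,\ell}{q}.
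\end{equation}
The map $\phi$ is increasing in each argument. By induction, $q^nR_n=\sum_{k=1}^n\pi_kL_k\cdots L_n$. On $\mathcal F_n$, the density of $\Prob_k^G$ with respect to $\Prob_\infty$ is $L_k\cdots L_n$ if $k\le n$, and $1$ if $k>n$. Averaging over $k$ gives, for $E\in\mathcal F_n$,
\begin{equation}\label{eq:measure}
\Prob^{\pi,G}(E,\ \nu\le n)=q^n\,\Expect_\infty[R_n\ind_E],
\qquad
\Prob^{\pi,G}(E,\ \nu>n)=q^n\,\Prob_\infty(E).
\end{equation}
Thus $p_n=R_n/(1+R_n)$ is the Shiryaev statistic $\Prob^{\pi,G}(\nu\le n\mid\mathcal F_n)$. A periodic-threshold rule has the form
\begin{equation}\label{eq:rule}
\tau^*=\inf\{n\ge1:p_n\ge A_n\},\qquad A_{n+T}=A_n.
\end{equation}
For a penalty $\lambda>0$, the relaxed risk is
\begin{equation}\label{eq:risk}
J^G_\lambda(\tau)=\ADD^G(\tau)+\lambda\,\PFA(\tau).
\end{equation}
The next result is quoted without proof in \cite{obtj}. We prove it directly.

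\begin{theorem}[\cite{bgw}]\label{thm:known}
For every $\lambda>0$, some rule of the form \eqref{eq:rule} minimizes $J_\lambda^G$ over all stopping times.
\end{theorem}

\begin{proof}
The delay $(\tau-\nu)^+$ counts the times $n$ with $\nu\le n<\tau$. Hence \eqref{eq:measure} gives
$$
J^G_\lambda(\tau)=\sum_{n\ge1}c_n,
\qquad
c_n=q^n\,\Expect_\infty\big[\lambda\ind_{\{\tau=n\}}+R_n\ind_{\{\tau>n\}}\big].
$$

We first construct the thresholds. The $T$-periodic sequences $V=(V_n)$ of continuous nondecreasing functions $V_n:[0,\infty)\to[0,\lambda]$ form a complete space in the supremum metric. For such a $V$, put
$$
C_n(r)=r+q\,\Expect_\infty\big[V_{n+1}(\phi(r,L_{n+1}))\big].
$$
This is $T$-periodic in $n$, strictly increasing in $r$, and continuous in $r$ by bounded convergence. So $V\mapsto(\min\{\lambda,C_n\})_n$ maps the space into itself, and it is a contraction with constant $q$. From now on, let $V$ be its fixed point:
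$$
V_n=\min\{\lambda,C_n\}.
$$
Since $C_n(0)\le q\lambda<\lambda\le C_n(\lambda)$, there is a unique $B_n$ with $C_n(B_n)=\lambda$, and $B_{n+T}=B_n$. With $A_n=B_n/(1+B_n)$, the rule $\tau^*$ stops at the first $n$ for which $C_n(R_n)\ge\lambda$.

Now take any stopping time $\tau$, and put $v_n=q^n\,\Expect_\infty[V_n(R_n)\ind_{\{\tau\ge n\}}]$. The event $\{\tau>n\}$ belongs to $\mathcal F_n$, and $L_{n+1}$ is independent of $\mathcal F_n$ under $\Prob_\infty$. Therefore
$$
c_n+v_{n+1}
=q^n\,\Expect_\infty\big[\lambda\ind_{\{\tau=n\}}+C_n(R_n)\ind_{\{\tau>n\}}\big]
\ \ge\ v_n.
$$
Equality holds for $\tau^*$, which always selects the smaller of $\lambda$ and $C_n(R_n)$. Since $0\le v_n\le\lambda q^n\to0$, summing over $n$ gives $J_\lambda^G(\tau)\ge v_1$, with equality for $\tau^*$. This completes the proof, because $v_1=q\,\Expect_\infty[V_1(R_1)]$ does not depend on $\tau$.
\end{proof}

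\subsection{Robust Optimality for Unknown Post-Change Law}
\label{sec:robust}

Fix $\bar G=(\bar g_1,\dots,\bar g_T)\in\mathcal G$, and let $\bar L_n=\bar g_n(X_n)/f_n(X_n)$. Write $F_n^h$ for the distribution function of $\bar L_n$ when $X_n$ has density $h$.

\begin{definition}[Least favorable law \cite{obtj}]
The families $\{\mathcal P_i\}$ are stochastically bounded by $\bar G$, and $\bar G$ is a least favorable law, if
\begin{equation}\label{eq:lfl}
F_i^{g}(y)\le F_i^{\bar g_i}(y)
\qquad\text{for all } y,\ \text{all } g\in\mathcal P_i,\ \text{and } 1\le i\le T.
\end{equation}
Equivalently, $\log\bar L_i$ is stochastically larger under every $g\in\mathcal P_i$ than under $\bar g_i$.
\end{definition}

Let $\bar\tau^*$ be an optimal rule designed for $\bar G$. That is, $\bar\tau^*$ is any rule \eqref{eq:rule}, computed from $\{\bar L_n\}$, that minimizes $J_\lambda^{\bar G}$ for some $\lambda>0$. Theorem~\ref{thm:known} supplies one for each $\lambda$. The following is Theorem~2.7 of \cite{obtj}, without its continuity hypothesis.

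\begin{theorem}\label{thm:main}
Assume that
\begin{enumerate}
\item $\bar G$ is a least favorable law;
\item $\PFA(\bar\tau^*)=\alpha$;
\item the change point is geometric, as above.
\end{enumerate}
Then, for every $G\in\mathcal G$ and every $\tau\in\mathbf C_\alpha$,
\begin{equation}\label{eq:saddle}
\ADD^G(\bar\tau^*)\ \le\ \ADD^{\bar G}(\bar\tau^*)\ \le\ \ADD^{\bar G}(\tau).
\end{equation}
In particular, $\bar\tau^*$ solves the robust problem \eqref{eq:robust}.
\end{theorem}

\begin{proof}
Equations \eqref{eq:odds} and \eqref{eq:rule} express the alarm time as a fixed Borel function of the likelihood ratios, say $\bar\tau^*=t(\bar L_1,\bar L_2,\dots)$. Since $\phi$ is increasing in both arguments, raising the inputs cannot lower any $R_n$. Hence $t$ is nonincreasing in the coordinatewise order.

For $0<u<1$, let $Q_n^h(u)=\min\{y:F_n^h(y)\ge u\}$. Take independent random variables $\nu,U_1,U_2,\dots$, with $\nu\sim\pi$ and each $U_n$ uniform on $(0,1)$. For $G\in\mathcal G$, define $Y^G=(Y_n^G)_{n\ge1}$ by
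$$
Y_n^G=
\begin{cases}
Q_n^{f_n}(U_n),& n<\nu,\\
Q_n^{g_n}(U_n),& n\ge\nu.
\end{cases}
$$
We have $Q_n^h(u)\le y$ exactly when $u\le F_n^h(y)$. So $(\nu,Y^G)$ has the law of $(\nu,(\bar L_n)_{n\ge1})$ under $\Prob^{\pi,G}$. By \eqref{eq:lfl}, $Y_n^G\ge Y_n^{\bar G}$ for all $n$, and therefore
\begin{equation}\label{eq:path}
\big(t(Y^G)-\nu\big)^+\ \le\ \big(t(Y^{\bar G})-\nu\big)^+.
\end{equation}
Taking expectations gives the first inequality in \eqref{eq:saddle}. The second follows from
$$
\ADD^{\bar G}(\bar\tau^*)+\lambda\alpha
=J_\lambda^{\bar G}(\bar\tau^*)
\le J_\lambda^{\bar G}(\tau)
\le\ADD^{\bar G}(\tau)+\lambda\alpha.
$$
Finally, $\bar\tau^*\in\mathbf C_\alpha$, and since $\bar G\in\mathcal G$, \eqref{eq:saddle} yields $\sup_G\ADD^G(\bar\tau^*)\le\sup_G\ADD^G(\tau)$.
\end{proof}

\begin{remark}
Comparison with the rule $\tau\equiv1$ gives $\ADD^{\bar G}(\bar\tau^*)\le\lambda q$. By \eqref{eq:saddle}, $\bar\tau^*$ is therefore finite almost surely under every $\Prob^{\pi,G}$. Also, \eqref{eq:path} orders the delays themselves, so $\bar G$ maximizes every tail probability and every positive moment of the delay of $\bar\tau^*$.
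\end{remark}

\begin{remark}
The proof of \eqref{eq:path} does not use periodicity. The same rule thus remains minimax when, after a change at time $k$, the independent observations $X_n$, $n\ge k$, have arbitrary densities $g_{n,k}\in\mathcal P_n$. One only replaces $g_n$ by $g_{n,\nu}$ in the definition of $Y_n^G$. Time-varying uncertainty of this kind is studied in \cite{hou,molloy}.
\end{remark}

\section{Conclusions}

We gave a self-contained proof that the periodic-threshold Shiryaev rule designed for the least favorable i.p.i.d.\ law is exactly minimax. Both sides of the saddle point come from the monotonicity of the odds update. Monotonicity in the current odds makes the optimal rule a threshold rule. Monotonicity in both arguments makes any threshold rule slowest under the least favorable law.

\begin{thebibliography}{11}

\bibitem{bgw}
T. Banerjee, P. Gurram, and G.T. Whipps, \emph{A Bayesian theory of change detection in statistically periodic random processes}, IEEE Transactions on Information Theory 67 (2021), pp. 2562--2580.

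\bibitem{bdk05}
E. Bayraktar, S. Dayanik, and I. Karatzas, \emph{The standard Poisson disorder problem revisited}, Stochastic Processes and their Applications 115 (2005), pp. 1437--1450.

\bibitem{bdk06}
E. Bayraktar, S. Dayanik, and I. Karatzas, \emph{Adaptive Poisson disorder problem}, Annals of Applied Probability 16 (2006), pp. 1190--1261.

\bibitem{blackwell}
D. Blackwell, \emph{Discounted dynamic programming}, Annals of Mathematical Statistics 36 (1965), pp. 226--235.

\bibitem{hou}
Y. Hou, Y. Oleyaeimotlagh, R. Mishra, H. Bidkhori, and T. Banerjee, \emph{Robust quickest change detection in non-stationary processes}, arXiv:2310.09673 (2023).

\bibitem{lindvall}
T. Lindvall, \emph{Lectures on the Coupling Method}, Wiley, New York, 1992.

\bibitem{lubenia}
P.V.N. Lubenia and T. Banerjee, \emph{Robust quickest change detection with cost-efficient experiment design and unknown post-change model}, arXiv:2610.16055 (2026).

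\bibitem{molloy}
T.L. Molloy and J.J. Ford, \emph{Minimax robust quickest change detection in systems and signals with unknown transients}, IEEE Transactions on Automatic Control 64 (2019), pp. 2976--2982.

\bibitem{obtj}
Y. Oleyaeimotlagh, T. Banerjee, A. Taha, and E. John, \emph{Quickest change detection in statistically periodic processes with unknown post-change distribution}, arXiv:2303.02826 (2023).

\bibitem{shiryaev}
A.N. Shiryaev, \emph{On optimum methods in quickest detection problems}, Theory of Probability and Its Applications 8 (1963), pp. 22--46.

\bibitem{uvm}
J. Unnikrishnan, V.V. Veeravalli, and S.P. Meyn, \emph{Minimax robust quickest change detection}, IEEE Transactions on Information Theory 57 (2011), pp. 1604--1614.

\end{thebibliography}

\end{document}
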